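# Proper Learning of a Single Spiking Neuron Is Hard Even Weakly and with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of one spiking neuron with real weights and programmable real delays. The consistency problem for this model was shown to be NP-hard by Šíma for analog inputs and by Šíma and Sgall for binary inputs. We strengthen these results in two respects at once. For every $\varepsilon>0$, it is NP-hard to distinguish binary training sets that some neuron fits perfectly from those on which no neuron reaches accuracy $1/2+\varepsilon$. Moreover, this remains true when a formula for the entire target function is supplied. Under randomized reductions one can take $\varepsilon=n^{-1/150}$, where $n$ is the number of inputs. In particular, spiking neurons are not properly learnable with membership and equivalence queries unless $P=NP$, which answers a question of Šíma. We complement this with a polynomial-time query algorithm that learns any spiking neuron exactly as a disjunction of threshold gates. It yields a single neuron of accuracy $1/2+\Omega(n^{-2})$, so the lower bound is optimal up to the exponent.

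## 1 Spiking Neurons with Synaptic Delays

A neuron $\mathcal N$ with $n$ inputs is specified by a real *bias* $w_0$, real *weights* $w_1,\dots,w_n$, and nonnegative real *delays* $d_1,\dots,d_n$. Input $i$ is *active* during the time interval $[d_i,d_i+1)$. The set of inputs active at a given time $t\ge0$ is called a *window*. There are at most $2n+1$ windows, including the empty one. The neuron computes the function

$$y_{\mathcal N}(x)=1\iff w_0+\sum_{i\in W}w_ix_i\ge0\ \text{ for some window }W. \tag{1}$$

For $x\in\{0,1\}^n$ this is the spiking neuron of Maass and Schmitt [13]. For $x\in[-1,1]^n$ it is the perceptron with delays of Šíma [16]. All our examples and queries are binary, so our hard training sets serve both models. We identify a binary vector with the set of its ones, and write $w(X)=\sum_{i\in X}w_i$.

A learner for a target function $f$ is *proper* if its hypotheses are single neurons. A *membership query* asks for $f(x)$ at a chosen $x$. An *equivalence query* submits a hypothesis and receives a counterexample unless the hypothesis equals $f$ [2]. A hypothesis that is correct with probability $1/2+\varepsilon$ has *advantage* $\varepsilon$.

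Section 2 proves the main theorem: even a small advantage is NP-hard to attain properly, although the target is completely known. Section 3 shows that with queries the difficulty disappears once disjunctions of neurons are admitted as hypotheses. Section 4 draws a consequence for the representation problem.

## 2 Queries Do Not Make a Spiking Neuron Properly Learnable

The *consistency problem* asks whether some neuron classifies all examples of a given training set correctly. Maass and Schmitt [13] proved it NP-complete for delays from a fixed finite range. Šíma [16, Theorem 1] obtained NP-hardness for arbitrary delays using analog inputs. Šíma and Sgall [17] then proved NP-completeness for arbitrary delays and binary inputs, which is the strongest previous result on this problem known to us. These theorems concern a perfect fit. They leave room for a proper learner of accuracy 99%, and for an exact learner that asks queries. The latter possibility is posed as an open problem in [16].

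For other concept classes the two issues have been studied separately. Khot and Saket [11] proved hardness of weakly learning an intersection of two halfspaces from random examples. Hardness of proper PAC learning with membership queries was established for DNF by Feldman [5], at inverse polynomial error, and for decision trees by Koch, Strassle and Tan [12], at a small constant error. As in [1, 5, 12], we need a target that can be evaluated without solving the instance from which it is built.

In the following promise problem, training examples are counted with multiplicity.

**Gap Consistency Problem with a Known Target** ($\varepsilon$-GCP)
*Instance:* A function $f:\{0,1\}^n\to\{0,1\}$, given as a disjunction of at most $n$ threshold gates, and a training set $T$ of examples $(x;f(x))$.
*Yes:* Some neuron computes $f$ on all of $\{0,1\}^n$, and so is consistent with $T$.
*No:* Every neuron, with any real weights and delays, classifies fewer than $(1/2+\varepsilon)|T|$ examples correctly.

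The constant $1/2$ cannot be lowered, since both constant functions are computed by neurons.

The idea of the reduction is as follows. Time is divided into many slots, each holding a copy of one subset-sum instance at its own scale. A solution is encoded in the delays in such a way that the computed function does not reveal it. The examples belonging to a slot lie at the firing threshold and are perturbed by random sets of total weight zero. A neuron with a noticeable advantage on these examples must reproduce almost all the weights involved. Two such slots therefore fix almost all weights in the smaller-scale slots between them, where the neuron then has to solve the instance with its delays.

We use three published facts.

- **(F1)** [10, Proposition 3] Let $F$ be a disjunction of $m\ge2$ threshold functions on $\{\pm1\}^B$. At a uniformly random point, the expected number of coordinates whose flip changes $F$ is $O(\sqrt{B\log m})$.
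- **(F2)** [4] If $t\ge4$ is even and $X$ is a sum of $t$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$, then $\Pr[|X-\mu|\ge a]\le8((t\mu+t^2)/a^2)^{t/2}$.
- **(F3)** [7] Let $s_1,\dots,s_B$ be a stationary random walk on a regular graph whose nontrivial normalized eigenvalues are at most $1-\gamma$ in absolute value. For any $[0,1]$-valued functions $\varphi_\beta$, the sum $\sum_\beta\varphi_\beta(s_\beta)$ deviates from its mean by $aB$ or more with probability at most $2e^{-\gamma a^2B/4}$.

We apply (F3) to the explicit 8-regular Margulis expanders, for which $\gamma$ is an absolute constant [9]. The use of (F1) with random buckets to obtain anticoncentration follows Kane [10] and O'Donnell, Servedio and Tan [15].

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$, the problem $\varepsilon$-GCP is NP-hard under deterministic polynomial-time many-one reductions. For $\varepsilon=n^{-1/150}$ it is NP-hard under randomized polynomial-time reductions.*

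*Proof.* We reduce from the following NP-complete problem [6, problem SP2].

**Exact Cover by 3-Sets** (X3C)
*Instance:* Three-element sets $Y_1,\dots,Y_m\subseteq\{1,\dots,\ell\}$, with each element in at most three of them.
*Question:* Do some of these sets partition $\{1,\dots,\ell\}$?

Put $a_i=\sum_{t\in Y_i}4^t$, $A=\sum_ia_i$, and $b=\sum_{t=1}^{\ell}4^t$. No carries occur, so $S$ indexes an exact cover iff $\sum_{i\in S}a_i=b$. We may assume $A>b$, as the instance is trivial otherwise. Let $\sigma=A-1-b>0$. All $a_i$ are divisible by 4, and hence an exact cover exists iff some nonempty subfamily of

$$A-1,\ -a_1,\ \dots,\ -a_m,\ -\sigma \tag{2}$$

sums to zero.

Let $M$ be a power of two, polynomially bounded in the instance size, with $M\ge m+2$ and $2^M>A$. Throughout, $M$ is assumed to exceed a sufficiently large constant. Set

$$C=M^2,\quad N=M^{20},\quad q=M^{25},\quad K=q^2,\quad P=2^M,\quad Q=2^{M^3}.$$

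One more power of two, $B\le M$, will be chosen at the end. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**The reference neuron.** For $S\subseteq\{1,\dots,m\}$ we define a neuron $\mathcal N_S$ whose weights $w_i$ do not depend on $S$.

Divide $[1,2)$ into $K$ equal *slots*, and each slot into three equal *phases*, all half-open. Arrange the slots in a $q\times q$ grid. The slot in column $j_1$ and row $j_2$ is number $(j_1-1)q+j_2$ in time order, and has *rank* $(j_2-1)q+j_1$.

Within $[1,2)$, every input will be active on an initial or a final segment. Any such segment is realized by a delay in $[0,2]$, so we specify only the segments. There are four kinds of inputs.

*Blocks.* The slot of rank $r$ owns a *block* of $m+2$ inputs:

| input | weight | active in |
|---|---|---|
| $e$ | $((A-1)P-N)Q^r$ | earlier slots, and phases 1 and 2 |
| $u_i$, $1\le i\le m$ | $-a_iPQ^r$ | earlier slots and phase 1; phase 2 iff $i\in S$ |
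| $s$ | $-\sigma PQ^r$ | phases 2 and 3, and later slots |

The absolute values of these weights are multiples of $Q^r$ in $[PQ^r,2^{2M}Q^r]$. Thus different blocks occupy disjoint binary digits, and each binary digit equals 1 in at most five absolute block weights.

*Classes.* A *value* is either a power of two between $16$ and $Q^{K+1}$, or a positive number obtained from an absolute block weight by erasing zero or more of its lowest 1-digits. Each value $\omega>16$ is split as $\omega=\omega'+\omega''$ into two smaller values. A power of two is halved, and otherwise $\omega''$ is the lowest 1-digit of $\omega$.

Values up to $Q$ form *band* 0. For $1\le r\le K$, the values in $(Q^r,Q^{r+1}]$ form band $r$; they are multiples of $Q^r$.

A *class* of value $\omega$ contains, for each *position* $p=1,\dots,N$, two inputs $g_{\omega,p},g'_{\omega,p}$ of weight $\omega$ and one input $h_{\omega,p}$ of weight $-\omega$. A value in band 0 has one class, active in all slots. A value in band $r\ge1$ has two classes. One is active in the slots strictly before the slot of rank $r$, and the other in the slots strictly after it.

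*Pools.* For each position there is a *pool* of $M^2$ inputs. There is also one *spare* input. All of these have weight $-1$ and are active in all slots.

*Gate.* The *gate* input is active on $[1,2)$. Its weight $G$ exceeds the sum of the absolute weights of all other inputs, and the bias is $-G$.

There are $O(KM^3)$ values, so the number $n$ of inputs satisfies $KN\le n\le M^{74}$. All weights have polynomially many bits.

**The target function.** Consider a slot $j$ of rank $r$. Let $O_j$ be the set of inputs active in it, other than the gate and its own block. This set depends neither on the phase nor on $S$. Put $H=w(x\cap O_j)$ and, using the inputs of block $j$,

$$
\begin{aligned}
F_1&=H+w_ex_e-PQ^r\textstyle\sum_i a_ix_{u_i},\\
F_2&=H+w_ex_e-PQ^r(b+\sigma x_s),\\
F_3&=H-PQ^r\sigma x_s .
\end{aligned}
$$

Define $f(x)=1$ iff $x$ contains the gate and, for some slot,

$$F_1\ge0,\quad\text{or}\quad F_3\ge0,\quad\text{or}\quad (F_2\ge0\text{ and }x_{u_1}=\dots=x_{u_m}=1). \tag{3}$$

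The conjunction of a threshold function with some variables is a threshold function. Hence $f$ is a disjunction of $3K\le n$ threshold gates, and it is constructed in polynomial time without knowing a cover.

**Claim 1.** *If $S$ indexes an exact cover, then $\mathcal N_S$ computes $f$.*

The neuron can fire only during $[1,2)$, and only if $x$ contains the gate. Its excitations in the three phases of slot $j$ are then $F_1$, $F_2^S$ and $F_3$, where $F_2^S$ is $F_2$ with $b$ replaced by $\sum_{i\in S}a_ix_{u_i}$. If all $x_{u_i}=1$, then $F_2^S=F_2$. So suppose that some $x_{u_i}=0$ and $F_2^S\ge0$. We must show that $F_1\ge0$ or $F_3\ge0$.

If $x_e=0$, then $F_3\ge F_2^S\ge0$. Let $x_e=1$. No class of band $r$ is active in slot $j$. Therefore every weight in $O_j$ is either a multiple of $Q^{r+1}$ or at most $Q^r$ in absolute value. If the former weights had a negative sum in $H$, we would get $F_2^S\le-Q^{r+1}+(n+2^{2M})Q^r<0$. Thus $H\ge-nQ^r$, and

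$$F_1\ge\bigl(-n+(A-1)P-N-(A-4)P\bigr)Q^r>0.$$

This proves Claim 1.

**The examples.** Fix a slot $j$ of rank $r$. Each value $\omega\le Q^r$ has exactly one class active in this slot, and $g,g',h$ now refer to that class. The *ordinary tests* of the slot are the following subsets of $O_j$, each of total weight zero:

- *pair tests* $\{g_{\omega,p},h_{\omega,p}\}$ and $\{g'_{\omega,p},h_{\omega,p}\}$, for $\omega\le Q^r$;
- *link tests* $\{g_{\omega,p},h_{\omega,p+1}\}$, for $\omega<Q^r$ and $p<N$;
- *sum tests* $\{g_{\omega',p},g'_{\omega'',p},h_{\omega,p}\}$, for $16<\omega\le Q^r$;
- one *block test* for each $i\in O_j$ in a block of rank below $r$, namely $\{i,h_{w_i,1}\}$ if $w_i>0$ and $\{i,g_{-w_i,1}\}$ otherwise.

Each position $p$ also has an *anchor test*, consisting of $g_{16,p}$ and 16 inputs picked at random from pool $p$. Two tests are *neighbors* if they share an input. The bound of five on binary digits shows that each value is a summand of $O(1)$ values and the absolute weight of $O(1)$ block inputs. So each test has at most $D$ neighbors, for an absolute constant $D$. The neighbor relation does not depend on the picks.

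A pair $x^+,x^-$ for the slot is generated as follows, with independent randomness in different steps.

1. Give each test a uniform label in $\{1,\dots,2B\}$. Give each anchor also 16 independent uniform picks from its pool. The data of different tests are $400(D+1)$-wise independent. A test is *retained in bucket $\beta$* if its label is $\beta\le B$, all its neighbors have labels above $B$, and, for an anchor, its picks are distinct. Retained tests are pairwise disjoint and have weight zero.
2. Use seeds of $O(\log M)$ bits, each specifying a sign for every test, such that a uniform seed gives 4-wise independent uniform signs. Choose $B$ seeds by a stationary expander walk. Let $\operatorname{sg}_\beta(\tau)$ be the sign of test $\tau$ under seed number $\beta$.
3. Choose $z\in\{\pm1\}^B$ uniformly. A test $\tau$ retained in bucket $\beta$ is *on* if $\operatorname{sg}_\beta(\tau)z_\beta=1$.
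4. The inputs $g_{Q^r,p}$ and $g'_{Q^r,p}$ occur only in their two pair tests, at most one of which is retained. For each $p$, call the first of them that lies in no retained test a *load*. Let $x^+$ consist of the gate, all of block $j$, the $N$ loads, and all tests that are on.
5. Choose $c$ uniformly among all pool inputs. If $c$ is one of the picks of step 1, replace it by the spare input. Put $x^-=x^+\cup\{c\}$.

**Claim 2.** *Always $f(x^+)=1$ and $f(x^-)=0$.*

In slot $j$ we have $H=NQ^r$ on $x^+$, so $F_2=0$. On $x^-$ we have $F_2=-1$ and $F_1,F_3<0$. In any other slot, block $j$ contributes $-(P+N)Q^r$ or $-\sigma PQ^r$ to each of the three sums. All remaining positive terms total at most $nQ^r<PQ^r$. This proves Claim 2.

Let $\mathcal D$ be the distribution that chooses a uniform slot, generates its pair, and outputs $(x^+;1)$ or $(x^-;0)$ with equal probability. With the standard constructions of limited independence, it is sampled in polynomial time from $O(\log M+B)$ uniform bits.

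**Good slots.** Now fix an arbitrary neuron $\mathcal N$, with bias $\hat w_0$, weights $\hat w_i$ and any delays. From here on, windows are those of $\mathcal N$, while "active in a slot" still refers to the reference neuron.

For a window $W$, put $v_i=\hat w_i$ if $i\in W$ and $v_i=0$ otherwise. Let $\xi_W(x)=\hat w_0+v(x)$. Let $\Lambda_W$ consist of the $NM$ pool inputs with the smallest $v_i$, with ties broken arbitrarily. They form a $1/M$ fraction of all pool inputs. Define

$$\eta=\eta_W=-\max_{i\in\Lambda_W}v_i .$$

A test $\tau$ is *violated* if $|v(\tau)|\ge2\eta$. A position $p$ is *strong* if $v(g_{16,p})>14\eta$. The window $W$ is *tuned* to slot $j$ if $\eta>0$, at most $C$ ordinary tests of $j$ are violated, and at least $6C$ positions are strong. Slot $j$ is *good* if $|\xi_W(x^-)|\le\eta_W$ for some window $W$ tuned to $j$ and some possible example $x^-$ of $j$.

**Claim 3.** *For a slot that is not good,*

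$$\Pr[y_{\mathcal N}(x^+)=1,\ y_{\mathcal N}(x^-)=0]=O\bigl(\sqrt{\log M/B}\bigr).$$

We may assume that $B$ exceeds a large constant times $\log M$, since otherwise the bound is trivial.

If $x^+$ is accepted, let $W$ be the first window accepting it. The uniform choice in step 5 is independent of $x^+$. It falls in $\Lambda_W$ or among the picks with probability at most $1/M+16/M^2$, and otherwise $v_c\ge-\eta_W$. If in addition $x^-$ is rejected, then $-\eta_W\le\xi_W(x^-)<0$. In this case $\eta_W>0$, and $W$ is not tuned because the slot is not good. It therefore suffices to bound the probability of the event

$$y_{\mathcal N}(x^-)=0,\ \text{ and }\ \xi_W(x^-)\ge-\eta_W\text{ for some untuned }W\text{ with }\eta_W>0. \tag{4}$$

Fix an untuned window with $\eta>0$, and fix a bucket. We show that the bucket very probably contains a violated test. There are two cases.

- More than $C$ ordinary tests are violated. Each of them is retained in this bucket with probability $\Omega(1/B)$.
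- Fewer than $6C$ positions are strong. By averaging, at least $N/(2M)$ pools have at least $M/2$ members in $\Lambda_W$. At least $N/(4M)$ of the corresponding positions are not strong. The anchor at such a position picks 16 distinct members of $\Lambda_W$ and is retained in this bucket with probability $\Omega(M^{-16}/B)$. It is then violated, since $v(\tau)\le14\eta-16\eta$.

In either case, keep a constant fraction of these tests whose closed neighborhoods are pairwise disjoint. The corresponding events are 400-wise independent, and their expected number is $\Omega(M)$. By (F2), the probability that none occurs is $O(M^{-200})$. So, with probability at least $1-n^{-2}$, every bucket contains a violated test.

Condition on such an outcome of step 1. Put $\Delta_\beta=\sum_\tau\operatorname{sg}_\beta(\tau)v(\tau)$, summing over the tests retained in bucket $\beta$. Four-wise independence gives

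$$\mathbb E\Delta_\beta^2\ge4\eta^2,\qquad \mathbb E\Delta_\beta^4\le3(\mathbb E\Delta_\beta^2)^2 .$$

By the Paley–Zygmund inequality, $\Pr[|\Delta_\beta|\ge\eta]\ge3/16$. By (F3), at least $B/8$ buckets have $|\Delta_\beta|\ge\eta$, except with probability $e^{-\Omega(B)}$. By Hoeffding's inequality for $z$, at least $B/32$ buckets then have $-z_\beta\Delta_\beta\ge\eta$, again except with probability $e^{-\Omega(B)}$. A union bound shows that, with probability $1-O(1/M)$, this holds for all untuned windows with $\eta>0$ simultaneously.

Flipping $z_\beta$ changes $\xi_W(x^-)$ by exactly $-z_\beta\Delta_\beta$. Thus, outside an event of probability $O(1/M)$, (4) implies that at least $B/32$ single flips of $z$ change $y_{\mathcal N}(x^-)$. For fixed outcomes of steps 1, 2 and 5, this output is a disjunction of at most $2n+1$ threshold functions of $z$. By (F1) and Markov's inequality, so many flips change it with probability $O(\sqrt{\log n/B})$. This proves Claim 3.

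**Calibration.** Let $W$ be tuned to a slot of rank $r$. Call a value $\omega<Q^r$ *clean* if none of its pair or link tests is violated. At most $C$ values below $Q^r$ are not clean. An input $i$ with $|w_i|>n$ is *calibrated* by $W$ if $|w_i|$ is clean and either $i$ lies in a class active in the slot, or $i$ is a block input whose block test in this slot exists and is not violated.

**Claim 4.** *There is a number $\lambda>\eta/3$ such that*

$$|\hat w_i-\lambda w_i|\le n\lambda\quad\text{for every calibrated input }i. \tag{5}$$

*Moreover, $W$ contains at least $4C$ loads of every example of the slot.*

Each ordinary test touches at most two positions. So at least $4C$ strong positions are touched by no violated ordinary test. Take any such position $p$, and put $\mu_\omega=-v(h_{\omega,p})$ and $\lambda=\mu_{Q^r}/Q^r$. The pair tests place $v(g_{\omega,p})$ and $v(g'_{\omega,p})$ within $2\eta$ of $\mu_\omega$. The sum tests then give

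$$|\mu_\omega-\mu_{\omega'}-\mu_{\omega''}|<6\eta. \tag{6}$$

By downward induction from $Q^r$, we obtain $|\mu_\omega-\lambda\omega|\le6\eta$ for powers of two. Since $p$ is strong, $\mu_{16}>12\eta$. Hence $16\lambda>6\eta$, and $\lambda>\eta/3$. Both $v(g_{Q^r,p})$ and $v(g'_{Q^r,p})$ exceed $\lambda Q^r-2\eta>0$, so both inputs belong to $W$. This proves the assertion about loads.

Now keep one such $p$ and its $\lambda$. A value has at most $M^3$ nonzero binary digits, so (6) gives $|\mu_\omega-\lambda\omega|\le12M^3\eta$ for all $\omega\le Q^r$. For a clean value, the numbers $v(h_{\omega,p'})$ at adjacent positions differ by less than $4\eta$. Using at most one further pair test and one block test, every calibrated input satisfies

$$|v_i-\lambda w_i|\le(12M^3+4N+4)\eta\le n\lambda .$$

As $|w_i|>n$, this forces $v_i\ne0$, and therefore $v_i=\hat w_i$. This proves Claim 4.

The numbers $\lambda,\lambda'$ of two tuned windows are almost equal, even for different slots. Indeed, there are $M^3/2>2C$ powers of two in $[\sqrt Q,Q)$, so one of them is clean for both windows. It has a single class. Applying (5) twice to an input of that class gives $|\lambda-\lambda'|\le n(\lambda+\lambda')/\sqrt Q$, whence

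$$\lambda'\le2\lambda,\qquad|\lambda-\lambda'|\le3n\lambda/\sqrt Q. \tag{7}$$

**Claim 5.** *If there is no exact cover, then at most $2K/M$ slots are good.*

Suppose that more than $2K/M=2qM^{24}$ slots are good. Set aside the first and last good slot in each row of the grid. Some column still contains more than $M^{24}$ good slots. Take the one with the largest row number, and let $L$ and $R$ be the first and last good slots of that row. Among the other good slots of the column choose a set $J$ of size $M^{24}$. Every slot of $J$ lies between $L$ and $R$ in time and has smaller rank than both.

For each of these good slots, fix a window and an example witnessing that it is good. Let $\lambda$ be the number given by Claim 4 for $L$. Define a set $E$ of *exceptional* inputs, consisting of

- all inputs with $|w_i|\le n$;
- for each of $L$ and $R$, the inputs of its classes whose values are not clean;
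- for each of $L$ and $R$, the block inputs that have a block test there but are not calibrated there.

Then $|E|=O(NM^2+NC)$, so $|E|+2\le M^{23}$.

Let $j\in J$ have rank $r$, and let $i\notin E$ be an input of its example other than the gate. Then $i$ is active in $L$ or in $R$. For block $j$ this is read from the table. For $i\in O_j$ it holds because $i$ is active on an initial or a final segment. Both $L$ and $R$ have rank above $r$, so $i$ is calibrated by the window of one of them. From (5), (7) and $|w_i|\le2^{2M}Q^r$ we get

$$|\hat w_i-\lambda w_i|\le2n\lambda+\frac{3n\lambda|w_i|}{\sqrt Q}\le\frac{\lambda Q^r}{4n}. \tag{8}$$

Let $W$ and $x^-$ be the witnesses for $j$. By Claim 4 and (7), $\eta_W\le6\lambda$. Form $X$ from $x^-\cap W$ by removing the gate and all ordinary tests that are on and not violated. At most $n$ tests are removed, each contributing less than $2\eta_W$ in absolute value. Since $|\xi_W(x^-)|\le\eta_W$,

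$$|\hat w_0+v_{\rm gate}+\hat w(X)|\le(2n+1)\eta_W\le\lambda Q^r/4 .$$

Define

$$Z_j=\hat w_0+v_{\rm gate}+\sum_{i\in X\cap E}(\hat w_i-\lambda w_i).$$

The preceding bound and (8) yield

$$|Z_j+\lambda w(X)|\le\lambda Q^r/2. \tag{9}$$

We next estimate $w(X)$. Outside block $j$, the set $X$ consists of

- between $4C$ and $N$ loads, each of weight $Q^r$;
- at most $3C$ inputs of violated ordinary tests, each of absolute weight at most $Q^r$;
- inputs of anchors and possibly $c$, of total absolute weight at most $32N+1\le Q^r$.

Together these weigh between $Q^r$ and $2NQ^r$. If $X$ meets block $j$, the block adds $\kappa PQ^r$ or $(\kappa P-N)Q^r$, where $\kappa$ is the sum of a nonempty subfamily of (2). There is no exact cover, so $1\le|\kappa|\le2A$. Whether or not $X$ meets the block, we obtain $Q^r\le|w(X)|\le(2AP+3N)Q^r$. By (9),

$$\lambda Q^r/2\le|Z_j|\le2^{2M+2}\lambda Q^r. \tag{10}$$

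On the other hand, each $Z_j$ is a subsum of one fixed list of at most $M^{23}$ reals: $\hat w_0$, $\hat w_{\rm gate}$, and $\hat w_i-\lambda w_i$ for $i\in E$. Let $\chi_j$ be the incidence vector of this subsum. The $2^{M^{24}}$ subsets of $J$ give at most $(M^{24}+1)^{M^{23}}<2^{M^{24}}$ different sums of the vectors $\chi_j$. Two of these sums coincide. Hence $\sum_{j\in J}\alpha_jZ_j=0$ for some $\alpha_j\in\{-1,0,1\}$, not all zero.

Let $r$ be the largest rank with a nonzero coefficient. By (10), its term has absolute value at least $\lambda Q^r/2$. All other terms total at most $M^{24}2^{2M+2}\lambda Q^{r-1}<\lambda Q^r/2$. This contradiction proves Claim 5.

**Completing the reduction.** If an exact cover exists, a neuron computes $f$ by Claim 1. Suppose that none exists. The accuracy of a neuron on one slot is at most $\frac12+\frac12\Pr[y_{\mathcal N}(x^+)=1,\ y_{\mathcal N}(x^-)=0]$. By Claims 3 and 5, every neuron has accuracy at most

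$$\frac12+\frac1M+O\bigl(\sqrt{\log M/B}\bigr) \tag{11}$$

on $\mathcal D$.

For fixed $\varepsilon$, choose $B=\Theta(\varepsilon^{-2}\log M)$ so that (11) is below $1/2+\varepsilon$, with $M$ large enough that $B\le M$. Let $T$ list the output of the sampler for every setting of its $O(\log M+B)$ random bits. Its labels agree with $f$ by Claim 2. This is a deterministic polynomial-time reduction.

For $\varepsilon=n^{-1/150}$, choose $B=M$. Since $n\le M^{74}$ and $74/150<1/2$, the bound (11) is below $1/2+\varepsilon/2$. Let $T$ consist of $n^4$ independent examples from $\mathcal D$. There are $2^{O(n^2)}$ threshold functions on $\{0,1\}^n$, and hence $2^{O(n^3)}$ functions of the form (1). By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all of them have accuracy below $1/2+\varepsilon$ on $T$. □

Discarding $f$ from the instance recovers the NP-hardness of the consistency problem proved in [16, 17]. Keeping $f$ allows us to answer queries.

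**Corollary 2.** *(a) If $RP\ne NP$, then no polynomial-time learner using random examples and membership queries outputs, for every target neuron and distribution, a neuron of advantage at least $n^{-1/150}$ with probability at least $2/3$.*

*(b) If $P\ne NP$, then no deterministic polynomial-time algorithm learns spiking neurons exactly and properly with membership and equivalence queries.*

*Proof.* Given an instance $(f,T)$ produced above, run the learner for its polynomial time bound and answer membership queries by evaluating $f$.

For (a), draw examples uniformly from $T$, and accept iff the output is a neuron of accuracy at least $1/2+n^{-1/150}$ on $T$. Theorem 1 gives $NP\subseteq BPP$, which implies $RP=NP$.

For (b), take $\varepsilon=1/4$. Answer each equivalence query with a misclassified example from $T$. Accept iff the learner submits or outputs a neuron for which there is no such example. This must happen in a Yes instance and cannot happen in a No instance. □

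## 3 Queries Make a Spiking Neuron Improperly Learnable

A single threshold gate is learnable with equivalence queries. Maass and Turán [14] give a polynomial-time algorithm whose hypotheses are threshold functions and which receives at most polynomially many counterexamples, as long as these are consistent with some threshold function on $\{0,1\}^n$. We say that a copy of this algorithm *fails* if it exceeds its bound on time or counterexamples, or produces no hypothesis.

We run one copy for each pair of inputs. The copies are scheduled by levels, as in on-line learning of decision lists and nested differences [8]. The signs of the weights are found by the method used for unate formulas in [3].

**Theorem 3.** *Spiking neurons are exactly learnable in polynomial time with membership and equivalence queries, using as hypotheses disjunctions of at most $n^2$ neurons with zero delays.*

*Proof.* If $f(0)=1$, the bias is nonnegative and $f$ is constant. So let $f(0)=0$.

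Assume first that the signs of the weights are known. After complementing the variables of negative weight, the target becomes the monotone function

$$F(z)=\bigvee_W\Bigl[\sum_{i\in W}|w_i|z_i\ge\theta_W\Bigr]$$

for suitable thresholds $\theta_W$. If $F(0)=1$, it is constant, so assume $F(0)=0$.

Order the inputs by their delays; the learner does not know this order. Every window is an interval in it. For a nonempty set $U$, let $I(U)$ be the smallest interval containing $U$. For an interval $I$ contained in some window, let $W(I)$ be a window containing $I$ with the least threshold.

If $U$ is a minimal true point of $F$, then any window accepting $U$ contains $U$, and so contains $I(U)$. Consequently,

$$W(I(U))\text{ accepts }U\text{ and all its supersets.} \tag{12}$$

For each set $\pi$ of one or two inputs, keep a copy of the threshold learner and a *level*, initially zero. Submit the disjunction of the current hypotheses, and treat counterexamples as follows.

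- Give a negative counterexample to a copy that accepts it.
- For a positive counterexample $z$, find a minimal true point $U\subseteq z$ with at most $n$ membership queries. Give $z$ to the copy of a set $\pi\subseteq U$ of least level.

When a copy fails, restart it and increase its level by one.

We claim that the level of $\pi$ never exceeds $n-|I(\pi)|$. Consider the first violation, caused by a failed run of $\pi$ at level $n-|I(\pi)|$. Each positive example of this run came with a set $U\supseteq\pi$ such that $I(U)=I(\pi)$. Otherwise the set of endpoints of $U$ would have had level at most $n-|I(U)|<n-|I(\pi)|$ and would have been preferred.

By (12), the threshold function of $W(I(\pi))$ accepts all positive examples of the run. It also rejects every negative example of $F$. If the run had no positive examples, the constant zero is consistent with it. In both cases the run cannot fail, which proves the claim. Thus there are at most $n^3$ runs, and polynomially many counterexamples in total.

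To remove the assumption on signs, maintain a set $V$ of inputs with known signs, initially empty. Apply the above algorithm to the function $f(x\cap V)$, which is computed by a neuron on $V$; if it is constant, submit that constant. A counterexample $x$ with $f(x)=f(x\cap V)$ is valid for this function. Otherwise, add the elements of $x\setminus V$ to $x\cap V$ one at a time until $f$ changes. This reveals a new input and the sign of its weight. Add it to $V$ and start again. There are at most $n$ such restarts.

Finally, before submitting a hypothesis, check whether it accepts $x=0$. If it does, use $0$ as the counterexample. Then every gate of a submitted hypothesis has negative bias in the original variables, and so is computed by a neuron with zero delays. □

**Corollary 4.** *With random examples and membership queries, a single neuron of advantage at least $1/(32n^2)$ can be found with high probability in polynomial time.*

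*Proof.* Simulating equivalence queries by random examples [2], obtain a disjunction as in Theorem 3 with error at most $\delta=1/(16n^2)$. If $|\Pr[f=1]-1/2|\ge\delta$, a constant neuron has advantage at least $\delta$.

Otherwise, some neuron of the disjunction accepts positive examples of total probability at least $(1/2-2\delta)/n^2\ge6\delta$. It rejects negative examples of total probability at least $1/2-2\delta$. Its advantage is therefore at least $4\delta$.

Estimate the accuracies of these at most $n^2+2$ candidates to within $\delta/4$, and output the best. □

## 4 The Representation Problem Is NP-Hard

The *representation problem* asks whether a given Boolean function is computed by a single spiking neuron. Šíma [16, Theorem 5] showed that it is co-NP-hard and lies in $\Sigma_2^p$, both for functions in DNF and for disjunctions of $O(n)$ threshold gates. NP-hardness was not established there for either version. The reduction of Section 2 supplies it for the second.

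**Corollary 5.** *It is NP-hard to decide whether a disjunction of at most $n$ threshold gates in $n$ variables is computed by a spiking neuron. Hence this problem lies outside $NP\cup\text{co-}NP$ unless $NP=\text{co-}NP$.*

*Proof.* The function $f$ defined by (3) is computed by a neuron if an exact cover exists, by Claim 1. If none exists, no neuron computes it, by Claim 2 and (11) with $B=M$. The second assertion follows by combining this with the co-NP-hardness proved in [16]. □

## 5 Conclusion

Training a spiking neuron with arbitrary delays remains NP-hard when only accuracy $1/2+\varepsilon$ is required and the whole target function is given. With membership queries, the best advantage that a polynomial-time proper learner can guarantee lies between $\Omega(n^{-2})$ and $n^{-1/150}$, unless $RP=NP$. Exact learning with membership and equivalence queries is hard for proper learners, but takes polynomial time with disjunctions of neurons.

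We have not optimized the exponent $1/150$. The reduction uses weights of polynomial bit length, and we do not know whether Theorem 1 holds for targets with polynomially bounded integer weights. The NP-hardness of the representation problem for functions given in DNF is also not settled here.
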